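\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Bayesian Optimal Experimental Design for Seismic Source Inversion\\ with Polylogarithmically Many Wave Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many wave simulations are needed to design a receiver array for seismic source inversion. The criterion is the exact expected information gain of the discretized model, with a known medium and Gaussian noise that is independent between receivers. For a point moment tensor source with unknown location, moment tensor, start time and frequency, we show that ${\mathcal O}(\varepsilon^{-3}\log^6(P/\varepsilon))$ forward and adjoint solves produce receiver weights whose information gain is, in expectation, within $\varepsilon$ nats of the global maximum. Here $P$ is the number of space-time unknowns, and any set of grid points may serve as candidate sites. The bound is independent of the medium, the noise level, the compactly supported prior and the number of receivers. It requires no Laplace approximation, identifiability or low rank. If no single site dominates, in a quantitative sense, the weights can be rounded to an array with the prescribed number of receivers and the same accuracy. For the Laplace criterion with $N_\theta$ parameters and $K$ sites, ${\mathcal O}(N_\theta^2\varepsilon^{-2}\log K)$ solves give $\varepsilon$-optimal uncapped weights. In contrast, methods that simulate one source or one receiver at a time need $\Omega(K)$ solves for some black-box solution operators. Our bounds count wave solves. The algorithm for the exact criterion also samples from posteriors with explicit likelihoods, and that work is not counted.
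\end{abstract}

\begin{keyword}
Bayesian experimental design \sep Information gain \sep Seismic source inversion \sep Simultaneous sources \sep Multiplicative algorithm \sep Query complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

An earthquake is recorded only once, so the receivers must be in place before anything is known about it beyond a prior distribution. In Bayesian experimental design, an array is judged by its expected information gain, that is, by the mutual information between the source parameters and the seismograms \cite{CV}. The seismograms come from the elastic wave equation, and the cost of a design method is customarily measured by the number of times that this equation or its adjoint is solved \cite{APSG}.

Long, Motamed and Tempone \cite{LMT} reduced this cost by replacing nested Monte Carlo sampling \cite{HM} with the Laplace approximation of \cite{LSTW}. Their method spends $N_\theta$ solves on each quadrature point of the prior, where $N_\theta$ is the number of source parameters. It leaves three difficulties. The approximation needs a posterior that concentrates at one point. The quadrature converges slowly, and their designs use $10^4$ to $10^5$ points. Finally, the search is restricted to one-parameter families of equidistant arrays.

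Later work addresses parts of this problem. Importance sampling removes the bias of the Laplace approximation \cite{Beck}, and computable bounds enclose the information gain \cite{DVZ}. Seismic networks have been optimized numerically in \cite{Callahan}, and by greedy selection for the linear Gaussian moment tensor problem in \cite{Dia}. Randomized methods use few solves when the problem is linear or linearized and the relevant operator has low numerical rank \cite{AS,WCG}, or when few sensors are selected in a linear Gaussian model \cite{ERS}. For waves, however, the numerical rank of the map from forces to seismograms grows with the frequency and with the size of the source region.

In this paper, we show that the exact expected information gain can be maximized globally over receiver weights with a polylogarithmic number of solves, uniformly in the medium, the prior and the noise level. We assume a known medium, Gaussian noise that is independent between sites, and a bounded source family that is piecewise polynomial in a few variables. The discretized source of \cite{LMT} is such a family. Under an additional condition that no site dominates, we obtain an actual array in place of weights. We know of no earlier polylogarithmic bound for the exact criterion of a nonlinear design problem with an arbitrary solution operator.

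The result rests on a feature of source inversion: the parameters enter only through the force, while the expensive map from forces to seismograms is linear. One solve can therefore probe all receivers, or all earthquakes, at once. Random superpositions of this kind are familiar from waveform inversion \cite{Krebs,HCH}. Our update of the design belongs to the multiplicative algorithms \cite{STT}, in the form used in online learning \cite{CMS,OLL}. The closest earlier result is that of Cohen, Cousins, Lee and Yang \cite{CCLY}, who combine a multiplicative algorithm with sketching for linear D-optimal design. Their analysis uses log-convexity of the gradient, which is not available for the exact criterion. We replace it by a comparison with a damped copy of the optimal design, and by an estimate of the posterior spread that holds at every noise level.

Section 2 formulates the design problem. Section 3 states and proves the main results and discusses the work that they do not count. Section 4 applies them to the seismic model of \cite{LMT}, and Section 5 concludes. Three auxiliary estimates are proved in the appendices.

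\section{Experimental Design for Seismic Source Inversion}

This section fixes the forward model, the admissible designs and the known properties of the information gain that we use.

\subsection{The forward model and wave solves}

Consider the elastic wave equation
\[
\nu\,{\bf u}_{tt}-\nabla\cdot\boldsymbol\sigma({\bf u})={\bf f}(t,{\bf x};\theta),
\]
with zero initial data and linear homogeneous boundary conditions. After a linear discretization, the force is a known vector $f(\theta)\in\R^P$. There are $K\ge2$ candidate sites. The seismogram at site $r$, multiplied by the inverse square root of its noise covariance, is $A_rf(\theta)$ for some matrix $A_r$. These matrices contain the medium, the boundary conditions and the noise level. They are arbitrary and are accessed only through two operations:
\begin{itemize}
\item a \emph{forward solve} maps $h\in\R^P$ to $(A_1h,\dots,A_Kh)$;
\item an \emph{adjoint solve} maps $(z_1,\dots,z_K)$ to $\sum_rA_r^\top z_r$.
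\end{itemize}
Each is one run of the wave solver. Arithmetic is assumed to be exact.

\subsection{Bayesian experimental design}

Let $\theta$ be drawn from the prior, let $F=f(\theta)$, and let $\cF$ be the set of possible values of $F$. A design is a vector of weights $w\in[0,\infty)^K$. It produces the data
\[
y_r=\sqrt{w_r}\,A_rF+\epsilon_r,\qquad r=1,\dots,K,
\]
where the $\epsilon_r$ are independent standard Gaussian vectors. The expected information gain $I(w)$ is the mutual information between $\theta$ and $(y_r)$, in nats. It equals the mutual information between $F$ and $(y_r)$.

Given an integer budget $1\le n\le K$ and a cap $\kappa\in\{1,\infty\}$, set
\[
\cW=\Big\{w:\ 0\le w_r\le\kappa,\ \sum_rw_r\le n\Big\},\qquad I^*=\max_{w\in\cW}I(w).
\]
The case $\kappa=\infty$ gives the classical approximate designs. An \emph{array} of $n$ receivers is a vector in $\{0,1\}^K$ with sum $n$. No such array has information gain larger than $I^*$.

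\subsection{Expected information gain}

For a positive semidefinite matrix $S$, write $|x|_S^2=x^\top Sx$. Choose $G$ with $G^\top G=S$ and observe $Y=GF+Z$, where $Z$ is standard Gaussian. Let $\cI(S)$ be the mutual information between $F$ and $Y$. Draw $F'$ from the posterior given $Y$, conditionally independently of $F$. Put
\[
\Delta=F-F',
\]
and write $\E_S$ for expectation in this experiment. Since $G^\top Y$ is sufficient, $\cI(S)$ and the law of $\Delta$ depend on $G$ only through $S$. In particular,
\[
I(w)=\cI(S_w),\qquad S_w=\sum_rw_rA_r^\top A_r .
\]

For bounded $F$, the function $\cI$ is concave and continuously differentiable on the positive semidefinite cone, with gradient $\frac12\E\operatorname{Cov}(F|Y)=\frac14\E_S\Delta\Delta^\top$; see \cite{PP,RPD}. Hence
\begin{equation}\label{tangent}
\cI(S')\le\cI(S)+\tfrac14\E_S\big(|\Delta|_{S'}^2-|\Delta|_S^2\big).
\end{equation}
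Additional data reduce the expected posterior covariance, so
\begin{equation}\label{antitone}
\E_{S'}\Delta\Delta^\top\preceq\E_S\Delta\Delta^\top\qquad\text{if }S'\succeq S.
\end{equation}
Thus $I$ is concave and nondecreasing, and $\partial_rI(w)=\frac14\E_{S_w}|A_r\Delta|^2$ is nonincreasing in every weight.

\section{Fast Maximization of the Expected Information Gain}

We use two assumptions. The first concerns only the source. The second is needed only to pass from weights to arrays.

\begin{itemize}
\item {\it Assumption A1}. The set $\cF$ is bounded and lies in the union of the images of $N$ polynomial maps $\R^q\to\R^P$ of degree at most $D$, where $q\ge0$ and $D\ge1$. We define
\begin{equation}\label{Lambda}
\Lambda=2\log N+(2q+1)\log(131DP^2)\ \ge 4 .
\end{equation}
\item {\it Assumption A2}. There is a number $\lambda>0$ such that, for all $f,f'\in\cF$ and all $r$,
\[
|A_r(f-f')|^2\le\lambda\Big(1+\frac nK\sum_{s=1}^K|A_s(f-f')|^2\Big).
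\]
\end{itemize}

Every prior with $N$ atoms satisfies A1 with $q=0$. In Section 4, we verify A1 for the seismic source with a continuous prior and $\Lambda={\mathcal O}(\log P)$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\subsection{Main results}

\begin{thm}\label{T1}
Assume A1 and let $0<\varepsilon\le1$. There is a randomized algorithm that, for arbitrary matrices $A_1,\dots,A_K$, uses at most
\begin{equation}\label{count}
C\,\Lambda^4\,\varepsilon^{-3}\,\log K\,\log(K\Lambda/\varepsilon)
\end{equation}
forward and adjoint solves and returns $\bar w\in\cW$ with $\E\,I(\bar w)\ge I^*-\varepsilon$.
\end{thm}

\begin{thm}\label{T2}
Let $\kappa=1$ and $0<\varepsilon\le1$. Assume A1, and assume A2 with
\[
\lambda\le\frac{c\,\varepsilon^3}{\Lambda^4\log(K\Lambda/\varepsilon)} .
\]
Then, with the number of solves in \eqref{count}, one can compute an array $x$ of exactly $n$ receivers such that $I(x)\ge I^*-\varepsilon$ with probability at least $0.9$. In that event, $x$ is within $\varepsilon$ nats of the best of all $\binom Kn$ arrays.
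\end{thm}

For the criterion of \cite{LMT}, a simpler algorithm gives explicit constants. Take a quadrature rule for the prior with nodes $\theta_i$ and positive weights $\pi_i$ that sum to one. Suppose that the Jacobians $\Phi_i=\nabla_\theta f(\theta_i)$ exist. Up to a term that is independent of the design, the Laplace criterion is
\[
I_L(w)=\tfrac12\sum_i\pi_i\log\det H_i(w),\qquad H_i(w)=\Phi_i^\top S_w\Phi_i .
\]

\begin{thm}\label{T3}
Let $\kappa=\infty$, and suppose that every $H_i(1,\dots,1)$ is positive definite. For any integers $T\ge1$ and $m\ge3$, a randomized algorithm uses $T(N_\theta-1+2m)$ solves and returns $\hat w\in\cW$ with
\[
\E\,I_L(\hat w)\ge\max_{\cW}I_L-N_\theta\Big(\frac{\log K}{T}+\frac2{m-2}\Big).
\]
In particular, an expected error $\varepsilon\le1$ costs ${\mathcal O}(N_\theta^2\varepsilon^{-2}\log K)$ solves, for any number of quadrature nodes.
\end{thm}

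The last result shows that superposition is essential. We say that an algorithm works \emph{one at a time} if each forward solve uses a multiple of a single element of $\cF$, and each adjoint solve uses data at a single site. Simulating earthquakes drawn from the prior is of this type, as is computing Green's functions receiver by receiver.

\begin{thm}\label{T4}
Let $R\ge8$ and $m\ge1$ be integers, and let $K=9Rm$, $n=Rm$ and $\kappa=1$. There are a prior satisfying A1 with $\Lambda\le C\log R$ and a family of operators $(A_r)$ satisfying A2 with $\lambda=9/m$, with the following properties. Every member of the family has $I^*\ge\frac12\log R-\frac12$. For every adaptive randomized algorithm that works one at a time and uses at most $R/8$ solves, there is a member on which its output $w\in\cW$ satisfies $\E\,I(w)\le\frac18\log R$.
\end{thm}

\begin{rmk}
With $m=1$, Theorem \ref{T4} gives a lower bound $\Omega(K)$ for problems that Theorem \ref{T1} solves with polylogarithmically many solves. With $m$ a sufficiently large power of $\log R$, it gives a nearly linear lower bound within the range of Theorem \ref{T2}. The operators are abstract, and we do not claim that an elastic medium realizes them.
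\end{rmk}

\begin{rmk}
Some assumption is needed for an array to approach $I^*$. Let $F$ be uniform on the coordinate vectors $e_1,\dots,e_K$, and let $A_r=ae_r^\top$. As $a\to\infty$, we have $I^*\to\log K$, whereas no array of $n$ receivers gains more than $(n/K)\log K+1$.
\end{rmk}

\subsection{Proof of the main results}

The following three estimates hold under A1 for every $S\succeq0$. They are proved in Appendices A, B and C.

\medskip\noindent
{\bf (A)} Let $U$ be any subset of the unit ball that lies in the cone
\[
\mathcal C_S=\{tS^{1/2}(f-f'):\ t\in\R,\ f,f'\in\cF\}.
\]
For $0<\rho\le1$, the set $U$ contains a $(\rho/\sqrt P)$-net of itself with at most $(e/\rho)^\Lambda$ points.

\medskip\noindent
{\bf (B)} We have
\begin{equation}\label{spread}
\E_S|\Delta|_S^4\le C\Lambda^2,\qquad\text{and}\qquad \cI(tS)-\cI(S)\le C\Lambda\log t\quad\text{for }t\ge1 .
\end{equation}

\medskip\noindent
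{\bf (C)} Let $k\ge8\Lambda$, let $a_1,\dots,a_k$ be independent with law $\mathcal N(0,S)$, and put
\[
\hat S=\frac1k\sum_{j=1}^ka_ja_j^\top,\qquad V=\E_{\hat S}|\Delta|_S^4,\qquad \beta=\tfrac14\E_{\hat S}\big(|\Delta|_S^2-|\Delta|_{\hat S}^2\big).
\]
Then, with $\E$ denoting expectation over the $a_j$,
\begin{equation}\label{sketch}
\E V\le C\Lambda^2,\qquad \E\beta\le C\Lambda^2/k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
For $0<\delta\le1/2$, define
\[
\eta=\frac\delta\Lambda,\quad \ell=\log\frac K\eta,\quad \alpha=\frac{\delta}{\Lambda^2\ell},\quad
k=\Big\lceil\frac{\Lambda^2}\delta\Big\rceil,\quad T=\Big\lceil\frac{\log K}{\alpha\delta}\Big\rceil,\quad J=\Big\lceil\frac{K^2}{\eta^2}\Big\rceil .
\]
Note that $\eta\le1/8$, $\ell\ge\log16$ and $k\ge8\Lambda$. Let $b$ be the design with all weights equal to $\eta n/K$.

\medskip\noindent
{\bf Algorithm 1.} Start with $p_r=1/K$ for all $r$. Repeat the following steps $T$ times with fresh randomness.
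\begin{enumerate}
\item Set $w_r=\min\{\kappa,\ b_r+(1-\eta)np_r\}$.
\item With $k$ adjoint solves, compute $a_j=\sum_r\sqrt{w_r}A_r^\top z_{jr}$ for $j=1,\dots,k$, where the $z_{jr}$ are independent standard Gaussian vectors. Let $\hat G$ have rows $a_j^\top/\sqrt k$.
\item Independently for $i=1,\dots,J$, draw $F_i$ from the prior, simulate $Y_i=\hat GF_i+Z_i$, and draw $F_i'$ from the posterior given $Y_i$. This needs no solves.
\item Perform one forward solve with the force $h=(4J)^{-1/2}\sum_i\xi_i(F_i-F_i')$, where the $\xi_i$ are independent standard Gaussian numbers. Set $X_r=n|A_rh|^2$ if $w_r<\kappa$, and $X_r=0$ otherwise.
\item Replace each $p_r$ by $p_r(1+\alpha X_r)/(1+\alpha\,p\cdot X)$.
\end{enumerate}
Return the average $\bar w$ of the $T$ designs from step 1.

\medskip
All these designs lie in $\cW$ and satisfy $w\ge b$. The algorithm uses $T(k+1)\le C\Lambda^4\delta^{-3}\ell\log K$ solves. We show that
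\begin{equation}\label{goal}
\E\,I(\bar w)\ge I^*-C\delta,
\end{equation}
which proves the theorem with $\delta=c\varepsilon$. We suppress the iteration index and write $\langle\cdot\rangle$ for the expectation of the average over the $T$ iterations. In each iteration, estimate (C) applies conditionally on the past, with $S=S_w$ and $\hat S=\hat G^\top\hat G$.

\medskip\noindent
\emph{Step 1: one iteration.} Let $\E'$ denote expectation conditional on the past and on $\hat G$. Put $d_r=\frac14\E_{\hat S}|A_r\Delta|^2$ and $g_r=\E'X_r$. Then $g_r=nd_r$ if $w_r<\kappa$, and $g_r=0$ otherwise.

Given the pairs $(F_i,F_i')$, the vector $A_rh$ is a centered Gaussian. The fourth moment of its norm is therefore at most three times the square of the second moment. Also, $w\ge b$ implies $n|A_r\Delta|^2\le(K/\eta)|\Delta|_S^2$. Hence
\[
\E'X_r^2\le3\Big(g_r^2+\frac{n^2}{16J}\E_{\hat S}|A_r\Delta|^4\Big)\le3g_r^2+V .
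\]
Define the damping factors
\[
\psi_r=\frac1{1+3\alpha g_r},\qquad\varphi_r=\frac{\psi_r(1+\psi_r)}2\in(0,1].
\]
We have $\log(1+\alpha X_r)\ge\log(1+\alpha\psi_rX_r)\ge\alpha\psi_rX_r-\frac12\alpha^2\psi_r^2X_r^2$. Taking expectations and using $3\alpha\psi_rg_r=1-\psi_r$, we get
\begin{equation}\label{logbound}
\alpha^{-1}\E'\log(1+\alpha X_r)\ge\varphi_rg_r-\tfrac12\alpha V .
\end{equation}
Moreover, $1-\varphi_r=\frac12(1-\psi_r)(2+\psi_r)$ and $\alpha\varphi_rg_r=\frac16(1-\psi_r)(1+\psi_r)$, so
\begin{equation}\label{damp}
1-\varphi_r\le6\alpha\varphi_rg_r .
\end{equation}

\medskip\noindent
\emph{Step 2: each site is damped only slightly on average.} The number $p_r$ starts at $1/K$ and never exceeds $1$. Summing the logarithms of its update factors over the iterations gives
\[
\sum\log(1+\alpha X_r)\le\log K+\alpha\sum p\cdot X .
\]
Take expectations and divide by $\alpha T$. By \eqref{logbound} and \eqref{sketch},
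\begin{equation}\label{regret}
\langle\varphi_rg_r\rangle\le\langle p\cdot g\rangle+C\delta\qquad\text{for every }r .
\end{equation}
If $w_r<\kappa$, then $(1-\eta)np_r\le w_r$. Thus $(1-\eta)\,p\cdot g\le w\cdot d=\frac14\E_{\hat S}|\Delta|_S^2\le\frac14\sqrt V$, and $\langle p\cdot g\rangle\le C\Lambda$. Now \eqref{damp} and \eqref{regret} yield
\begin{equation}\label{smalldamp}
\langle1-\varphi_r\rangle\le C\alpha\Lambda\qquad\text{for every }r .
\end{equation}

\medskip\noindent
\emph{Step 3: the output is nearly as good as the damped optimum.} Fix $v\in\cW$ with $I(v)=I^*$. In each iteration, define
\[
v_r'=b_r+(1-\eta)\varphi_rv_r\le\kappa .
\]
Apply \eqref{tangent} at $\hat S$, with $S'=S_{v'}$. Sites with $w_r=\kappa$ have $v_r'-w_r\le0$, so
\begin{align*}
I(v')&\le\cI(\hat S)+\beta+\sum_rd_r(v_r'-w_r)\\
&\le\cI(\hat S)+\beta+(1-\eta)\Big(\sum_r\frac{v_r}n\varphi_rg_r-p\cdot g\Big).
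\end{align*}
The conditional mean of $\hat S$ is $S_w$. Concavity therefore gives $\langle\cI(\hat S)\rangle\le\langle I(w)\rangle\le\E\,I(\bar w)$. Using \eqref{sketch}, \eqref{regret} and $\sum_rv_r\le n$, we obtain
\begin{equation}\label{upper}
\langle I(v')\rangle\le\E\,I(\bar w)+C\delta .
\end{equation}

\medskip\noindent
\emph{Step 4: the damped optimum is nearly optimal.} Put $\tilde v=(1-\eta)v$ and define the deterministic numbers
\[
\mu_r=\int_0^1\tilde v_r\,\partial_rI(b+s\tilde v)\,ds\ge0 .
\]
Since $b+\tilde v\le(K/\eta)b$, estimate \eqref{spread} shows that
\[
\sum_r\mu_r=I(b+\tilde v)-I(b)\le C\Lambda\ell .
\]
Integrate the gradient of $I$ along the segment from $b$ to $v'$. Each $\partial_rI$ is nonincreasing in every weight, so $I(v')-I(b)\ge\sum_r\varphi_r\mu_r$. Equivalently,
\[
I(v')\ge I(b+\tilde v)-\sum_r(1-\varphi_r)\mu_r .
\]
By \eqref{spread}, we also have $I(b+\tilde v)\ge I(\tilde v)\ge I^*-C\Lambda\eta$. With \eqref{smalldamp}, this gives
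\[
\langle I(v')\rangle\ge I^*-C\Lambda\eta-C\alpha\Lambda^2\ell\ge I^*-C\delta .
\]
Together with \eqref{upper}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Run Algorithm 1 and keep its notation. Suppose that
\begin{equation}\label{lam}
\lambda\le\eta^3/(32\Lambda\ell).
\end{equation}
Increase the entries of $\bar w$ to obtain $w\le1$ with $\sum_rw_r=n$. We condition on $w$ and put $S=S_w$.

Srinivasan's rounding \cite{Sri} produces $x\in\{0,1\}^K$ such that $\sum_rx_r=n$, $\E x=w$, and $\E\prod_{r\in Q}(1-x_r)\le\prod_{r\in Q}(1-w_r)$ for every set $Q$ of sites. For $t\ge0$ and $\gamma_r\ge0$, the function $e^{-t\gamma_rx_r}$ is a nonnegative combination of $1$ and $1-x_r$. Hence $\E e^{-t\gamma\cdot x}$ is at most its value for independent coordinates, and the Chernoff bound applies. If $\gamma_r\le\gamma_*$ for all $r$ and $\gamma\cdot w\le1$, it gives
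\begin{equation}\label{chernoff}
\Prob(\gamma\cdot x\le\gamma\cdot w-s)\le e^{-s^2/(2\gamma_*)} .
\end{equation}

For $h=f-f'$ with $f,f'\in\cF$, set
\[
u=\frac{S^{1/2}h}{(1+|h|_S^2)^{1/2}},\qquad \gamma_r=\frac{|A_rh|^2}{1+|h|_S^2}.
\]
Assumption A2 and $w\ge b$ imply $\gamma_r\le\lambda/\eta$. Since $x\le(K/\eta)w$, we can write $S_x=S^{1/2}BS^{1/2}$ with $B\succeq0$ and $\|B\|\le K/\eta$. Then $\gamma\cdot w=|u|^2\le1$ and $\gamma\cdot x=u^\top Bu$.

Apply (A) to the set of all these vectors $u$, with $\rho=\eta^2/(4K)$. The net has at most $e^{3\Lambda\ell}$ points. By \eqref{lam} and \eqref{chernoff}, all net points satisfy $u^\top Bu\ge|u|^2-\eta/2$, except on an event of probability at most
\[
e^{3\Lambda\ell-\eta^3/(8\lambda)}\le e^{-\Lambda\ell}\le0.05 .
\]
The function $u^\top Bu-|u|^2$ is $(2K/\eta)$-Lipschitz on the unit ball. Outside the exceptional event, it is therefore at least $-\eta$ for all our vectors $u$. This means that
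\[
|h|_{S_x}^2\ge(1-\eta)|h|_S^2-\eta\qquad\text{for all }h=f-f' .
\]
Inequality \eqref{tangent} at $S_x$ now gives $I((1-\eta)w)\le I(x)+\eta/4$. (Without the additive term, this comparison is the entropic Kneser--Poulsen theorem of \cite{AL}.) By \eqref{spread}, it follows that $I(x)\ge I(\bar w)-C\delta$.

Finally, $I^*-I(\bar w)$ is nonnegative. By \eqref{goal} and Markov's inequality, it is at most $C\delta$ with probability at least $0.95$. Choose $\delta$ to be a small absolute multiple of $\varepsilon$. The hypothesis on $\lambda$ then implies \eqref{lam}, provided that its constant $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use the telescoping argument of \cite{CCLY}, with gradients estimated from wave solves. Define
\[
d_r(w)=\frac1{N_\theta}\sum_i\pi_i\tr\big(A_r\Phi_iH_i(w)^{-1}\Phi_i^\top A_r^\top\big).
\]
Then $w\cdot d(w)=1$ and $d(tw)=d(w)/t$. Sites with $A_r\Phi_i=0$ for all $i$ have $d_r=0$ and are ignored in the ratios and logarithms below. For $y\ne0$, the function $1/(y^\top H^{-1}y)=\min\{z^\top Hz:\,y\cdot z=1\}$ is positive and concave in $H\succ0$. Thus $y^\top H^{-1}y$ is log-convex. Sums preserve log-convexity, so each $d_r$ is log-convex.

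Given $w$, use $N_\theta-1+m$ adjoint solves to draw independent vectors $a_j\sim\mathcal N(0,S_w)$. Put
\[
\hat H_i=\frac1{m-2}\sum_j\Phi_i^\top a_ja_j^\top\Phi_i .
\]
Next, perform $m$ forward solves with the forces
\[
h_l=\sum_i(\pi_i/N_\theta)^{1/2}\,\Phi_i\hat H_i^{-1/2}\xi_{il},\qquad l=1,\dots,m,
\]
where the $\xi_{il}$ are independent standard Gaussian vectors. Set $\hat d_r=\frac1m\sum_l|A_rh_l|^2$. Its mean $\tilde d_r$ given the $a_j$ is $d_r(w)$ with $H_i$ replaced by $\hat H_i$.

For fixed $y\ne0$, the ratio $y^\top\hat H_i^{-1}y/y^\top H_i^{-1}y$ has the law of $(m-2)/\chi_m^2$ \cite[Theorem 3.2.12]{Muir}. So $\tilde d_r/d_r$ is a convex combination of variables with this law. Given the $a_j$, the ratio $\hat d_r/\tilde d_r$ is a convex combination of variables with the law of $\chi_m^2/m$. Both laws have mean $1$, and their reciprocals have mean $m/(m-2)$. By Jensen's inequality,
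\begin{equation}\label{ratio}
\E\hat d_r=d_r,\qquad\E(d_r/\hat d_r)\le\big(m/(m-2)\big)^2 .
\end{equation}

Start from $w_r^0=1/K$ and iterate $w_r^{t+1}=w_r^t\hat d_r^{\,t}$. Let $\bar w=\frac1T\sum_{t<T}w^t$, and return $\hat w=n\bar w/\|\bar w\|_1$. By \eqref{ratio}, we have $\E\|w^t\|_1=1$ for all $t$, and $Z_r=\prod_{t<T}d_r(w^t)/\hat d_r^{\,t}$ has mean at most $(m/(m-2))^{2T}$. Log-convexity gives
\[
d_r(\bar w)^T\le\prod_{t<T}d_r(w^t)=Kw_r^TZ_r\le K\|w^T\|_1\sum_sZ_s .
\]
Consequently,
\[
\E\log\max_rd_r(\bar w)\le\frac{2\log K}T+\frac4{m-2} .
\]
For $v\in\cW$, the arithmetic-geometric mean inequality and the concavity of the logarithm yield
\[
I_L(v)-I_L(\hat w)\le\frac{N_\theta}2\log\big(v\cdot d(\hat w)\big)\le\frac{N_\theta}2\log\Big(\|\bar w\|_1\max_rd_r(\bar w)\Big).
\]
Since $\E\log\|\bar w\|_1\le0$, taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
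Let $F$ be uniform on $\{\pm e_1,\dots,\pm e_R\}\subset\R^R$, and let $a^2=\log R$. Divide the sites into $9R$ blocks of size $m$. For an injection $\tau$ from $\{1,\dots,R\}$ into the blocks, let $A_r=(a/\sqrt m)e_j^\top$ if $r$ lies in block $\tau(j)$, and let $A_r=0$ at all other sites. Assumption A1 holds with $N=2R$, $q=0$, $D=1$ and $P=R$. Since $|A_rh|^2\le a^2|h|^2/m$ and $\frac nK\sum_s|A_sh|^2=a^2|h|^2/9$, Assumption A2 holds with $\lambda=9/m$.

For any design, $I(w)=\frac12\E|F|_{S_w}^2-\mathrm{KL}$, where $\mathrm{KL}\ge0$ is the divergence of the law of the data from the standard Gaussian law. Occupying the blocks $\tau(j)$ is equivalent to observing $aF+Z$. Let $F''$ be an independent copy of $F$. Jensen's inequality, applied to the likelihood ratio, gives for this design
\[
\mathrm{KL}\le\log\E e^{a^2F\cdot F''}=\log\Big(1+\frac{\cosh(a^2)-1}R\Big)\le\log\frac32 .
\]
Hence $I^*\ge\frac12\log R-\frac12$.

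Now choose $\tau$ uniformly at random. A permitted solve reveals at most the block of one index, or the index, if any, assigned to one block. After at most $R/8$ solves, at most $R/8$ indices and $R/8$ blocks are exposed. Conditionally on this information, the block of each other index is uniform among at least $8R$ blocks. Let $W_l\in[0,1]$ be the mean output weight in block $l$, so that $\sum_lW_l\le R$. Then
\[
\E\,I(w)\le\frac{a^2}{2R}\,\E\sum_jW_{\tau(j)}\le\frac{a^2}{2R}\Big(\frac R8+R\cdot\frac R{8R}\Big)=\frac18\log R .
\]
The same bound must hold for some fixed $\tau$.
\end{proof}

\subsection{Work outside the wave solver}

Step 3 of Algorithm 1 samples from posteriors with the explicit likelihood $\exp(-|Y-\hat Gf(\theta)|^2/2)$. If the prior has $N$ atoms, an exact draw takes ${\mathcal O}(Nk)$ operations once the vectors $\hat Gf$ are stored. The total arithmetic is then polynomial in $N$, $K$, $P$, the dimension of the data and $1/\varepsilon$.

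For a continuous prior, rejection sampling from the prior is exact and uses no solves. It may be slow when the noise is small, and we do not claim that this part of the work is uniform in the noise level. The algorithm of Theorem \ref{T3} needs no posterior sampling, and its arithmetic is linear in the number of quadrature nodes.

The constants and exponents in \eqref{count} have not been optimized. When $K$ is small, it is cheaper to compute the Green's functions of all sites. The advantage of \eqref{count} is asymptotic, for large sets of candidate sites.

\section{Application to the Seismic Model Problem}

We now verify A1 for the source used in \cite{LMT}. The dimension is $d=2$ or $3$, the spatial grid has $N_h$ points, and the time levels are $t_j=j\,\Delta t$ for $0\le j<N_t$. Thus $P=dN_hN_t$. The source is
\begin{equation}\label{source}
{\bf f}(t,{\bf x};\theta)=\frac{\omega_s}{\sqrt{2\pi}}\,e^{-\omega_s^2(t-t_s)^2/2}\;{\bf M}\,\nabla\delta({\bf x}-{\bf x}_s),\qquad\theta=({\bf x}_s,t_s,\omega_s,{\bf M}),
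\end{equation}
with a symmetric moment tensor ${\bf M}$, so $N_\theta=7$ or $11$. The Dirac distribution and its derivative are replaced by the stencils of Sj\"ogreen and Petersson \cite{SP}. In one dimension, their coefficients are polynomials of degree at most nine in the position of the source within its grid cell. Products of these stencils are used in higher dimensions.

\begin{cor}\label{C1}
Consider the source \eqref{source}, discretized as above, with any compactly supported prior. Let the candidate sites be any $K\ge2$ grid points, and let $0<\varepsilon\le1$. For every medium, every budget $n$, and all nonsingular Gaussian noise covariances with independence between sites,
\[
C\,\varepsilon^{-3}\log^6(P/\varepsilon)
\]
solves suffice to find $\bar w\in\cW$ with $\E\,I(\bar w)\ge I^*-\varepsilon$.
\end{cor}

\begin{proof}
At time $t_j$, the time function equals $\gamma_0\gamma_1^{\,j}\gamma_2^{\,j^2}$, where
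\[
\gamma_0=\frac{\omega_s}{\sqrt{2\pi}}e^{-\omega_s^2t_s^2/2},\qquad\gamma_1=e^{\omega_s^2t_s\Delta t},\qquad\gamma_2=e^{-\omega_s^2(\Delta t)^2/2}.
\]
While ${\bf x}_s$ stays in one grid cell, $f(\theta)$ is therefore a polynomial in the $N_\theta$ variables $({\bf x}_s,\gamma_1,\gamma_2,\gamma_0{\bf M})$, of degree at most $9d+1+N_t^2$. It is bounded on the support of the prior. So A1 holds with $N\le N_h$ and $q\le11$, and \eqref{Lambda} gives $\Lambda\le C\log P$. Since $K\le P$, the claim follows from Theorem \ref{T1}.
\end{proof}

Assumption A2 has two simple sufficient conditions. The first is that $|A_r(f-f')|^2\le\lambda$ for all sites and sources, which describes arrays whose individual traces lie below the noise. The second is that no site is more than $\Gamma$ times as sensitive as the average site:
\[
|A_r(f-f')|^2\le\frac\Gamma K\sum_s|A_s(f-f')|^2\qquad\text{for all }r\text{ and all }f,f'\in\cF .
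\]
This condition is unchanged when the noise is rescaled, and it gives $\lambda=\Gamma/n$. Under it, Theorem \ref{T2} produces an $\varepsilon$-optimal array for the source \eqref{source}, with probability at least $0.9$, whenever $n\ge C\,\Gamma\varepsilon^{-3}\log^5(P/\varepsilon)$. The number of solves depends on neither $n$ nor $\Gamma$.

\section{Conclusion}

For source inversion in a known medium, with Gaussian noise that is independent between sites, near-optimal receiver weights can be found without simulating the possible earthquakes individually and without compressing the solution operator. For bounded, piecewise polynomial source families in a fixed number of variables, polylogarithmically many solves with random simultaneous sources maximize the exact expected information gain to any fixed additive accuracy, at every noise level. The same holds for actual arrays when no site dominates. We leave open the number of solves needed for arrays without Assumption A2, and the extension to an uncertain medium, where the unknowns no longer enter only through the force.

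\section*{Appendix A.}

This appendix proves estimate (A). Related covering bounds for polynomial images appear in \cite{ZK}. We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: if $M\ge q'$, then $M$ real polynomials of degree at most $D'\ge1$ in $q'$ variables take at most $(8eD'M/q')^{q'}$ sign patterns in $\{-,0,+\}^M$. If $M<q'$, there are at most $3^{q'}$ patterns. In both cases, the number is at most $(8eD'M)^{q'}$.

The cone $\mathcal C_S$ lies in the union of the images of $N^2$ polynomial maps in $q'=2q+1$ variables, of degree at most $2D$. Consider the hyperplanes $u_i=l\rho/P$ for $1\le i\le P$ and integers $|l|\le P/\rho$. There are at most $3P^2/\rho$ of them. Two points of the unit ball that have the same signs relative to all these hyperplanes are at distance at most $\rho/\sqrt P$. Choose one point of $U$ for each sign pattern that occurs in $U$. This gives a net with at most
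\[
N^2(48eDP^2/\rho)^{q'}\le e^\Lambda\rho^{-q'}\le(e/\rho)^\Lambda
\]
points, because $48e<131$ and $q'\le\Lambda$.

\section*{Appendix B.}

This appendix proves estimate (B). Let $\Sigma_S$ be the set of unit vectors in $\mathcal C_S$. If it is empty, then $|\Delta|_S=0$. Otherwise, define $W(z)=\sup_{u\in\Sigma_S}|u\cdot z|$, and let $Z$ be standard Gaussian in $\R^P$. By (A) with $\rho=1$, the variable $W(Z)$ is at most $|Z|/\sqrt P$ plus the largest absolute value of at most $e^\Lambda$ standard Gaussian variables. Hence $\E W(Z)^4\le C\Lambda^2$.

Write $Y=S^{1/2}F+Z$ and $Z'=Y-S^{1/2}F'$. The pairs $(F,Y)$ and $(F',Y)$ have the same law, so $Z'$ is also standard Gaussian. We have $S^{1/2}\Delta=Z'-Z$. If this vector is nonzero, its direction belongs to $\Sigma_S$. Therefore
\[
|\Delta|_S\le W(Z)+W(Z'),
\]
which gives the first inequality in \eqref{spread}. The second follows by integrating
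\[
t\,\frac d{dt}\cI(tS)=\tfrac14\E_{tS}|\Delta|_{tS}^2\le C\Lambda .
\]

\section*{Appendix C.}

This appendix proves estimate (C). The first part is a net argument of the kind used for random projections of manifolds \cite{BW}. The second adds one measurement at a time, as in the analysis of compressed sensing \cite{RP}.

We may assume that $\Sigma_S$ is nonempty and that $a_j=S^{1/2}z_j$ with independent standard Gaussian vectors $z_j$. Let $\hat S'=\hat S-a_ka_k^\top/k$. Let $G$ have rows $z_j^\top/\sqrt k$ for $j<k$, and put $\sigma=\inf_{u\in\Sigma_S}|Gu|$. For every $h=f-f'$ with $f,f'\in\cF$,
\begin{equation}\label{embed}
|h|_{\hat S}\ge|h|_{\hat S'}\ge\sigma|h|_S .
\end{equation}

\medskip\noindent
\emph{The fourth moment.} Let $0<s\le1/2$, and take the net of $\Sigma_S$ given by (A) with $\rho=s^2$. If $\sigma<s$ and $\|G\|\le\sqrt P/s$, then some net point has $|Gu|\le2s$. The standard Chernoff bound $(xe^{1-x})^{m/2}$ holds for $\Prob(\chi_m^2\ge xm)$ when $x\ge1$, and for $\Prob(\chi_m^2\le xm)$ when $x\le1$. Bounding $\|G\|$ by the Frobenius norm and using $k\ge32$, we get
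\[
\Prob\big(\|G\|>\sqrt P/s\big)\le s^k,\qquad\Prob(|Gu|\le2s)\le(4s)^{k-1}
\]
for each unit vector $u$. Since $\Lambda\le k/8$,
\[
\Prob(\sigma<s)\le s^k+(e/s^2)^\Lambda(4s)^{k-1}\le2(21s)^{k/2}.
\]
Thus $\E\sigma^{-4}\le C$. Estimate (B) holds for every realization of $\hat S$ and of $\hat S'$. Together with \eqref{embed}, it yields
\begin{equation}\label{fourth}
\E\,\E_{\hat S}|\Delta|_S^4\le C\Lambda^2,\qquad\E\,\E_{\hat S'}|\Delta|_S^4\le C\Lambda^2 .
\end{equation}
This proves the bound on $\E V$.

\medskip\noindent
\emph{The bias.} Let $U$ be a bounded real random variable, and let $U''$ be an independent copy. Put $Y_s=\sqrt s\,U+Z$ with a standard Gaussian number $Z$, and $\mathrm{mmse}(s)=\E\operatorname{Var}(U|Y_s)$. By \cite{GWSV}, we have $\mathrm{mmse}'(s)=-\E[\operatorname{Var}(U|Y_s)^2]$. Jensen's inequality gives
\[
\E[\operatorname{Var}(U|Y_s)^2]\le\E(U-\E U)^4\le\tfrac12\E(U-U'')^4 .
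\]
Hence
\[
2\,\mathrm{mmse}(s)\ge\E(U-U'')^2-s\,\E(U-U'')^4 .
\]
Fix $a_1,\dots,a_k$. Apply this inequality with $U=a_k\cdot F$ and $s=1/k$, conditionally on the first $k-1$ observations $a_j\cdot F/\sqrt k+Z_j$. Averaging over those observations, we obtain
\[
\E_{\hat S}(a_k\cdot\Delta)^2\ge\E_{\hat S'}(a_k\cdot\Delta)^2-\frac1k\E_{\hat S'}(a_k\cdot\Delta)^4 .
\]
Now average over the $a_j$. They are exchangeable, and $a_k$ is independent of $\hat S'$. Therefore
\[
\E\,\E_{\hat S}|\Delta|_{\hat S}^2\ge\E\,\E_{\hat S'}|\Delta|_S^2-\frac3k\E\,\E_{\hat S'}|\Delta|_S^4 .
\]
By \eqref{antitone}, the first term on the right is at least $\E\,\E_{\hat S}|\Delta|_S^2$. By \eqref{fourth}, the subtracted term is at most $C\Lambda^2/k$. This proves the bound on $\E\beta$.

\begin{thebibliography}{99}

\bibitem{AL} G. Aishwarya, D. Li, The Kneser--Poulsen phenomena for entropy, arXiv:2409.03664.

\bibitem{APSG} A. Alexanderian, N. Petra, G. Stadler, O. Ghattas, A fast and scalable method for A-optimal design of experiments for infinite-dimensional Bayesian nonlinear inverse problems, SIAM J. Sci. Comput. 38 (2016).

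\bibitem{AS} A. Alexanderian, A. K. Saibaba, Efficient D-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems, arXiv:1711.05878.

\bibitem{BW} R. Baraniuk, M. Wakin, Random projections of smooth manifolds, Found. Comput. Math. 9 (2009).

\bibitem{Beck} J. Beck, B. M. Dia, L. Espath, Q. Long, R. Tempone, Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain, Comput. Methods Appl. Mech. Engrg. 334 (2018).

\bibitem{Callahan} J. Callahan, K. Monogue, R. Villarreal, T. Catanach, Analysis and optimization of seismic monitoring networks with Bayesian optimal experiment design, arXiv:2410.07215.

\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66 (2007).

\bibitem{CV} K. Chaloner, I. Verdinelli, Bayesian experimental design: a review, Statist. Sci. 10 (1995).

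\bibitem{CCLY} M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, arXiv:1905.11580.

\bibitem{Dia} B. M. Dia, M. Fehler, S. I. Kaka, A. Scarinci, U. bin Waheed, C. Gu, Greedy selection of optimal location of sensors for uncertainty reduction in seismic moment tensor inversion, arXiv:2403.01403.

\bibitem{DVZ} M. Doumbouya, A. Vidard, O. Zahm, Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio, arXiv:2609.32282.

\bibitem{ERS} S. Eswar, V. Rao, A. K. Saibaba, Bayesian D-optimal experimental designs via column subset selection, arXiv:2402.16000.

\bibitem{GJ} P. Goldberg, M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).

\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, S. Verd\'u, Estimation in Gaussian noise: properties of the minimum mean-square error, IEEE Trans. Inform. Theory 57 (2011).

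\bibitem{HCH} E. Haber, M. Chung, F. Herrmann, An effective method for parameter estimation with PDE constraints with multiple right-hand sides, SIAM J. Optim. 22 (2012).

\bibitem{HM} X. Huan, Y. Marzouk, Simulation-based optimal Bayesian experimental design for nonlinear systems, J. Comput. Phys. 232 (2013).

\bibitem{Krebs} J. R. Krebs et al., Fast full-wavefield seismic inversion using encoded sources, Geophysics 74 (2009).

\bibitem{LMT} Q. Long, M. Motamed, R. Tempone, Fast Bayesian optimal experimental design for seismic source inversion, Comput. Methods Appl. Mech. Engrg. 291 (2015); arXiv:1502.07873.

\bibitem{LSTW} Q. Long, M. Scavino, R. Tempone, S. Wang, Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations, Comput. Methods Appl. Mech. Engrg. 259 (2013).

\bibitem{Muir} R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

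\bibitem{OLL} L. Orseau, T. Lattimore, S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, Proc. Algorithmic Learning Theory, 2017.

\bibitem{PP} M. Payar\'o, D. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, IEEE Trans. Inform. Theory 55 (2009).

\bibitem{RP} G. Reeves, H. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{RPD} G. Reeves, H. Pfister, A. Dytso, Mutual information as a function of matrix SNR for linear Gaussian channels, Proc. IEEE Int. Symp. Inform. Theory, 2018.

\bibitem{STT} S. Silvey, D. Titterington, B. Torsney, An algorithm for optimal designs on a finite design space, Comm. Statist. Theory Methods 7 (1978).

\bibitem{SP} B. Sj\"ogreen, N. A. Petersson, Source estimation by full wave form inversion, J. Sci. Comput. 59 (2014).

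\bibitem{Sri} A. Srinivasan, Distributions on level-sets with applications to approximation algorithms, Proc. IEEE Symp. Foundations of Computer Science, 2001.

\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).

\bibitem{WCG} K. Wu, P. Chen, O. Ghattas, A fast and scalable computational framework for large-scale and high-dimensional Bayesian optimal experimental design, arXiv:2010.15196.

\bibitem{ZK} Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.

\end{thebibliography}

\end{document}
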